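# Ghost QTLs under a selective genotyping that varies along the genome: sharp thresholds and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the design behind the AdaptSgenoLasso, extreme individuals are genotyped on a dense map and extra individuals on a sparse map. We ask whether these extra individuals can create ghost QTLs. We work in the Gaussian limit of a backcross under Haldane's model, with fixed maps, QTLs located at markers, and at least one dense marker inside each sparse interval. Let $\theta$ be the share of information carried by the extra individuals. Some fixed weighting of the markers excludes ghosts for all architectures of at most $m\ge2$ QTLs if and only if $\theta$ is below a threshold $\theta_m$. For a regular sparse map of spacing $L$, we find $\theta_2=\tanh L$. As the chromosome gets long and the dense map gets fine, $\theta_3\to2\tanh^2L/(1+\tanh L)$, and $\theta_m\to\tanh^2L$ for all $m\ge4$. The weights of the AdaptSgenoLasso reach $\theta_2$. However, if the sparse map has an interior marker, they fail with three QTLs for every $\theta>0$ on fine enough dense maps. We then give a linear correction of the scores that has no ghosts. The resulting Lasso recovers the signed QTLs with a strictly higher probability than the SgenoLasso, whenever the latter succeeds with probability above $1/2$.

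**Keywords:** Selective Genotyping, Ghost QTL, Gaussian process, Irrepresentable condition, Maximum principle

**AMS Subject Classification:** Primary 62J07; 60G15; 62P10

## 1. Motivation

A ghost Quantitative Trait Locus (QTL) is a peak of a genome scan at a position where no gene acts. Martínez and Curnow [9] observed that two linked QTLs can produce such a peak between them. Wright and Kong [15] traced the phenomenon to maps of low resolution, and the usual remedy is to genotype more markers.

Rabier and Delmas [11] proposed a design with two resolutions. Individuals with extreme phenotypes are genotyped on a dense map, as for their earlier SgenoLasso [10]. Less extreme individuals are genotyped on a sparse map only, typically at known major genes. Their AdaptSgenoLasso uses both groups, and they note that it selects the right markers under the irrepresentable condition and a beta-min condition. They do not study when the irrepresentable condition holds.

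The extra individuals add information, but at low resolution. Can they bring ghosts back to a dense map? If so, how much can they contribute before no weighting of the markers prevents it? We answer both questions exactly, and we show how to use these individuals without creating ghosts.

## 2. Model

We use the model of [11], whose results are numbered here as in the manuscript of October 2022. The genome of a backcross individual is $X(t)=X(0)(-1)^{N(t)}$ for $t\in[0,T]$, with $X(0)$ a random sign and $N$ an independent standard Poisson process. Its covariance is $\rho(t,u)=e^{-2|t-u|}$.

The dense map $\mathrm T^1\subset[0,T]$ is finite, and $h$ denotes its largest gap. It contains the sparse map
$$\mathrm T^2=\{0=s_0<\dots<s_J=T\},\qquad L_j=s_j-s_{j-1},\qquad L_{\min}=\min_jL_j .$$
**Throughout, each open interval $(s_{j-1},s_j)$ contains a dense marker, and the QTLs lie on $\mathrm T^1$.** The trait is $Y=\mu+\sum_{u\in \mathrm T^1}q_uX(u)+\sigma\varepsilon$, where $\varepsilon$ is standard normal and independent of $X$.

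Two disjoint sets $I_1,I_2$ of phenotypes are fixed by thresholds. An individual is genotyped on $\mathrm T^1$ if $Y\in I_1$, on $\mathrm T^2$ only if $Y\in I_2$, and nowhere otherwise. Taking expectations in the absence of QTL, set
$$\mathcal A_i=\mathrm E\{(Y-\mu)^21_{Y\in I_i}\},\qquad \mathcal B=\mathcal A_1+\mathcal A_2,\qquad \theta=\mathcal A_2/\mathcal B .$$
We assume $0<\theta<1$. The extra individuals multiply the information at a sparse marker by $1/(1-\theta)$.

Let $\Pi$ denote interpolation from the sparse map:
$$\Pi f(t)=\frac{\sinh 2(s_j-t)}{\sinh 2L_j}f(s_{j-1})+\frac{\sinh 2(t-s_{j-1})}{\sinh 2L_j}f(s_j),\qquad t\in[s_{j-1},s_j].$$
Then $\Pi X(t)$ is the conditional expectation of $X(t)$ given the sparse genotypes. Its covariance function is $\rho_2(t,u)=\Pi\rho(\cdot,u)(t)$, and
$$\delta(t):=1-\rho_2(t,t)=\frac{2\sinh2(t-s_{j-1})\,\sinh2(s_j-t)}{\sinh 2L_j}.$$
Let $R$ and $R_2$ be the matrices of $\rho$ and $\rho_2$ on $\mathrm T^1$.

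Consider the local alternatives $q_u=\sigma^2b_u/\sqrt{n\mathcal B}$ for $n$ individuals. By Theorem 4.1 and Section 6 of [11], the scores
$$\frac1{\sqrt{n\mathcal B}}\sum_{i=1}^n(Y_i-\mu)\{X_i(t)1_{Y_i\in I_1}+\Pi X_i(t)1_{Y_i\in I_2}\},\qquad t\in \mathrm T^1,$$
converge in distribution to
$$U\sim\mathcal N(Cb,\,C),\qquad C=C_\theta=(1-\theta)R+\theta R_2. \tag{1}$$
The matrix $C$ is positive definite. If the extra individuals are discarded, the suitably rescaled scores converge to
$$V\sim\mathcal N\big(Rb,\,R/(1-\theta)\big). \tag{2}$$
All our results concern these Gaussian limits. The QTLs are the markers $u$ with $b_u\ne0$.

## 3. Outline

### 3.1. Preliminaries

A *scan* is a family $W=(W(t))_{t\in \mathrm T^1}$ of linear functions of $U$.

**Definition 3.1.** A scan $W$ is *ghost-free of order $m$* if, for every $b\neq0$ with at most $m$ QTLs, the maximum of $|\mathrm E_bW(t)|$ over $\mathrm T^1$ is attained only at QTLs. Deterministic weights $w:\mathrm T^1\to(0,\infty)$ are ghost-free of order $m$ if the scan $U/w$ is.

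To weights $w$ we attach the penalized likelihood estimators
$$\hat b=\arg\min_\beta\Big\{\tfrac12\beta'C\beta-U'\beta+\sum_t\phi_t(\beta_t)\Big\}, \tag{3}$$
where each $\phi_t$ is finite, even and convex, and $\phi_t'(0+)=\lambda w(t)$ for a common $\lambda\ge0$. The weighted Lasso has $\phi_t(x)=\lambda w(t)|x|$. Two choices of weights occur in [11].

- The *standard weights* are $w_{\rm st}(t)=\sqrt{C_{tt}}=\sqrt{1-\theta\delta(t)}$. The Likelihood Ratio Test (LRT) process converges to $(U/w_{\rm st})^2$. With $\Delta_t=w_{\rm st}(t)\beta_t$, formula (3) gives the AdaptSgenoLasso and its Elastic Net version.
- *Constant weights* give the AdaptSgenoAdaptLasso.

For $S\subset \mathrm T^1$ and a marker $t\notin S$, put $c=C_{SS}^{-1}C_{St}$. The irrepresentable condition, required for all signs, is
$$\sum_{u\in S}|c_u|\,w(u)<w(t). \tag{4}$$
The next proposition is essentially known [12, 13, 16]. It says that one property governs both the scan and the Lasso.

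**Proposition 3.2.**

*i) The weights $w$ are ghost-free of order $m$ if and only if (4) holds whenever $\#S\le m$ and $t\notin S$.*

*ii) In that case, if $b$ has at most $m$ QTLs, the weighted Lasso satisfies $\mathrm P(\operatorname{sign}\hat b=\operatorname{sign}b)\to1$ as $\lambda\to\infty$ and $\min_{b_u\neq0}|b_u|/\lambda\to\infty$.*

*iii) Otherwise, there is a sign pattern with at most $m$ QTLs such that $\mathrm P(\operatorname{sign}\hat b=\operatorname{sign}b)\le1/2$ for every $b$ with this pattern. This holds for all estimators (3) attached to $w$, even if $\lambda$ and the $\phi_t$ depend on the data.*

With a single map ($\theta=0$), constant weights are ghost-free of every order. This is found, in different forms, in Wright and Kong [15], in Zhao and Yu [16] for power decay correlations, and in Elvira et al. [6] for completely monotone kernels on the line. These results do not cover the nonstationary kernel (1). Duan et al. [4] relate the behaviour of the Lasso path to diagonal dominance of the inverse Gram matrix, a criterion that does not involve the number of QTLs. On the empirical side, Kanai et al. [7] found that heterogeneous genotyping and imputation harm fine-mapping in meta-analyses. To our knowledge, no threshold was known for a design with two maps.

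### 3.2. Roadmap

Section 4 gives the thresholds and applies them to the methods of [11]. Section 5 introduces the correction and quantifies its cost. Section 6 evaluates the formulas on the designs of [11]. The proofs occupy Sections 7 to 11.

## 4. Some theoretical results

### 4.1. Main result on the thresholds

Let $G=(\rho(s_i,s_j))_{0\le i,j\le J}$ and $Q=G^{-1}$, and let $|Q|$ be the matrix with entries $|Q_{ij}|$.

**Theorem 4.1.** *For each $m\ge2$ there is $\theta_m\in(0,1)$, depending only on the maps, such that ghost-free weights of order $m$ exist if and only if $\theta<\theta_m$. If $\theta>\theta_m$, then for every $w$ there is $b\ne0$ with at most $m$ QTLs such that $|Cb|/w$ is strictly larger at some other marker than at every QTL. Moreover:*

*i) $\theta_2=\tanh L_{\min}$.*

*ii) For all $m\geq4$, $\theta_m=1/\lambda_{\max}(G|Q|)$.*

*iii) Suppose that $L_j=L$ for all $j$, and let $\omega\in(0,\pi/(J+2))$ solve $\tan\omega\,\tan(J\omega/2)=\tanh2L$. Then*
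$$\theta_4=\frac{\cosh2L-\cos\omega}{\cosh2L+\cos\omega},\qquad \theta_3\ge\frac{2\tanh^2L}{1+\tanh L}.$$
*For fixed $L$, we have $\theta_4\to\tanh^2L$ as $J\to\infty$, and $\theta_3\to2\tanh^2L/(1+\tanh L)$ as $J\to\infty$ and $h\to0$.*

Section 8 contains the proof. It also constructs the weights, and characterizes $\theta_3$ for arbitrary maps by a finite system of inequalities.

The mechanism is visible in the identity $Cb=R\{(1-\theta)b+\theta\,\Pi'b\}$. The mean scores are those of a single-map experiment in which a share $\theta$ of each effect has been moved to the flanking sparse markers. This absorption of an effect by flanking markers is classical [14].

The thresholds $\theta_2$ and $\theta_4$ do not depend on the dense map, so refining it does not help. Ghosts need not be close to the QTLs either. If the midpoints of the sparse intervals are markers, the theorem applies to the submap formed by $\mathrm T^2$ and these midpoints. For $m=2$ or $4$ and $\theta>\theta_m$, it yields a marker at distance at least $L_{\min}/2$ from all QTLs that outranks them all.

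On a long regular map, ghost-free weights of all orders exist only up to an information gain $1/(1-\theta)$ of about $\cosh^2L$. For a spacing of 25 cM, this is a gain of 6.4%.

### 4.2. About the weights of the AdaptSgenoLasso

The standard weights are always ghost-free of order 1, by the Cauchy–Schwarz inequality. For higher orders we have the following result, proved in Section 9.

**Theorem 4.2.**

*i) The standard weights are ghost-free of order 2 if and only if $\theta<\tanh L_{\min}$.*

*ii) Let $\theta>\tanh L_j$, and let the only QTLs be $s_{j-1}$ and $s_j$, with equal effects. Then $|Cb|/w_{\rm st}$ is maximal exactly at the dense marker or markers nearest to $(s_{j-1}+s_j)/2$.*

*iii) Fix $\theta\in(0,1)$ and a sparse map with $J\ge2$. If $h$ is small enough, the standard weights are not ghost-free of order 3, and constant weights are not ghost-free of order 2.*

So the AdaptSgenoLasso has the best possible threshold for two QTLs, while its threshold for three QTLs vanishes as the dense map gets fine. Part ii) concerns the intended use of the design, with major genes on the sparse map. There the ghost of [9] reappears in the LRT process, however dense $\mathrm T^1$ is.

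## 5. Introducing the corrected SgenoLasso

### 5.1. The correction

Since weights cannot remove the ghosts, we modify the scores. For $0\le\vartheta\le\theta$, set
$$U^{\vartheta}=\Pi U+\frac{1-\vartheta}{1-\theta}\,(U-\Pi U). \tag{5}$$
In particular $U^0=(U-\theta\,\Pi U)/(1-\theta)$. Define
$$\hat\beta(y)=\arg\min_\beta\big\{\tfrac12\beta'R\beta-y'\beta+\lambda\|\beta\|_1\big\}.$$
Up to scaling, the SgenoLasso is $\hat\beta(V)$. We call $\hat\beta(U^0)$ the *corrected SgenoLasso*.

The vector $U^0$ is an instance of the regression estimator of double sampling [2, Chapter 12]. Corrected moments have been used in the Lasso for missing data, for instance in [8]. What we add is an exact comparison of the recovery probabilities.

The *efficiency* of a scan $W$ at $t$ is $\operatorname{corr}^2(W(t),U(t))$. It is the asymptotic relative efficiency with respect to the score test, for a single QTL at $t$.

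**Theorem 5.1.** *Let $0<\theta<1$.*

*i) The scan $U^0$ is ghost-free of every order. The conclusion of Proposition 3.2 ii) holds for $\hat\beta(U^0)$ with any number of QTLs.*

*ii) For every $b$ and every $\lambda>0$ such that $\mathrm P(\operatorname{sign}\hat\beta(V)=\operatorname{sign}b)>1/2$,*
$$\mathrm P\big(\operatorname{sign}\hat\beta(U^0)=\operatorname{sign}b\big)>\mathrm P\big(\operatorname{sign}\hat\beta(V)=\operatorname{sign}b\big).$$

*iii) We have $U^0=U$ on the sparse map. The efficiency of $U^0$ at any marker $t$ is*
$$\Big[1+\frac{\theta^2}{1-\theta}\,\delta(t)\{1-\delta(t)\}\Big]^{-1}.$$

### 5.2. The price of removing ghosts

A scan with efficiency 1 at every marker is, up to signs, of the form $U/w$. By Theorem 4.1, some loss is therefore unavoidable at order $m$ when $\theta\ge\theta_m$. For two QTLs, we determine it among scans that leave the scores of the sparse map unchanged. Writing $\delta=\delta(t)$, put
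$$\mathcal E_t(k)=\frac{\{k(1-\delta)+(1-\theta)\delta\}^2}{\{k^2(1-\delta)+(1-\theta)\delta\}(1-\theta\delta)} .$$

**Theorem 5.2.** *Let $W$ be a ghost-free scan of order 2 with $W=U$ on $\mathrm T^2$. Let $t$ be a marker inside a sparse interval of length $L$, and suppose that $\theta\ge\tanh L$. Then the efficiency of $W$ at $t$ is at most*
$$\mathcal E_t\Big(\frac{1-\theta}{1-\tanh L}\Big).$$
*If all sparse intervals have length $L$, the scans $U^\vartheta/\sqrt{1-\vartheta\delta}$ with $0<\vartheta<\tanh L$ satisfy the hypotheses on $W$. They approach the bound at all these markers simultaneously as $\vartheta\uparrow\tanh L$.*

These theorems are proved in Sections 10 and 11. We do not determine the best efficiency for orders above 2.

## 6. Numerical illustration

The association study of [11, Section 8.2] uses $L=0.25$ and symmetric selection. A fraction $\gamma_1$ of the individuals is genotyped on the dense map, and a fraction $\gamma$ on at least the sparse map.

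Theorem 4.1 gives $\theta_2=0.245$. It gives $\theta_4=0.066$ for $T=4$, and $\theta_4=0.061$ for $T=10$. Every design of that study with $\gamma>\gamma_1$ has $\theta>\theta_4$, and those among them with $\gamma_1=0.1$ have $\theta>\theta_2$. The table shows efficiencies at the midpoint of a sparse interval.

| $(\gamma_1,\gamma)$ | $\theta$ | Extra individuals discarded | Scan $U^0$ | Best at order 2 with $W=U$ on $\mathrm T^2$ |
|---|---|---|---|---|
| (0.3, 0.4) | 0.101 | 0.922 | 0.998 | 1 |
| (0.3, 0.5) | 0.157 | 0.877 | 0.995 | 1 |
| (0.1, 0.2) | 0.324 | 0.734 | 0.972 | 0.998 |
| (0.1, 1) | 0.561 | 0.509 | 0.883 | 0.955 |

Our thresholds concern the worst architecture, so they do not contradict the gains reported in [11] for particular architectures. They also do not cover weights estimated from the data, thresholding after the fit, or nonconvex penalties.

## 7. Proof of Proposition 3.2

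Let $b$ be supported in $S\cup\{t\}$, and put $\eta=Cb$. The values of $\eta$ on $S\cup\{t\}$ can be prescribed freely, and
$$\eta(t)-c'\eta_S=b_t\,(C_{tt}-C_{tS}C_{SS}^{-1}C_{St}), \tag{6}$$
where the last factor is positive.

**i)** If $b_t=0$, then $\eta(t)=c'\eta_S$, and $\eta_S$ is still arbitrary. So (4) is sufficient. For necessity, take $\eta(u)=\operatorname{sign}(c_u)w(u)$ on $S$, choosing the sign $+1$ when $c_u=0$.

**ii)** Let $S$ be the support of $b$, let $Z=U-Cb$, and let $z_u=w(u)\operatorname{sign}b_u$ on $S$. Consider the vector equal to $b_S+C_{SS}^{-1}(Z_S-\lambda z)$ on $S$ and to zero elsewhere. Its residual score is $\lambda z$ on $S$, and $Z(t)-c'Z_S+\lambda c'z$ at $t\notin S$. The law of $Z$ is fixed. With probability tending to one, this vector has the signs of $b$ and, by (4), satisfies the optimality conditions.

**iii)** Choose $S$ and $t$ violating (4), and give $b$ the signs of $c$, as in i). Suppose that $\operatorname{sign}\hat b=\operatorname{sign}b$, and put $\zeta=U-C\hat b$. Optimality and convexity give $\zeta(t)\le\lambda w(t)$, and $\zeta(u)\operatorname{sign}b_u\ge\lambda w(u)$ on $S$. Since $b-\hat b$ is supported in $S$, (6) yields
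$$Z(t)-c'Z_S=\zeta(t)-c'\zeta_S\le\lambda\Big\{w(t)-\sum_{u\in S}|c_u|w(u)\Big\}\le0 .$$
The left side is a nondegenerate centred Gaussian variable that does not depend on the penalty. ∎

## 8. Proof of Theorem 4.1

We first derive identities at a sparse marker. We then reduce the problem to inequalities on the sparse map, and solve them.

### 8.1. Identities at a sparse marker

Extend $Rb$ and $\eta=Cb$ to $[0,T]$ through the kernels $\rho$ and $\rho_2$. Then $\eta''=4\eta$ away from the QTLs and the sparse markers. Since $\Pi\eta=\Pi Rb$,
$$(1-\theta)Rb=\eta-\theta\,\Pi\eta. \tag{7}$$

Fix $s\in \mathrm T^2$ and a side of $s$ on which it has a sparse neighbour $s'$. Set
$$L=|s'-s|,\qquad r=e^{-2L},\qquad g=\frac r{1-r^2}.$$
Let $x$ be the dense marker next to $s$ on this side. It lies strictly between $s$ and $s'$. Let $P=\sum_u\rho(s,u)b_u$, the sum running over the markers strictly on this side. We add superscripts $\pm$ to distinguish the sides, with $P=0$ on an empty side. Then
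$$\eta(s)=P^-+b_s+P^+. \tag{8}$$

Put $Ff=\frac12f(s)+\frac14\partial f(s)$, where $\partial$ is the one-sided directional derivative towards $s'$. Then $F\rho(\cdot,u)$ equals $\rho(s,u)$ if $u$ is strictly on the chosen side, and 0 otherwise. Hence $F(Rb)=P$. Differentiating the formula for $\Pi$ gives $F\Pi f=g\{f(s')-rf(s)\}$. Thus (7) becomes
$$(1-\theta)P=F\eta-\theta g\{\eta(s')-r\eta(s)\}. \tag{9}$$

The quantity $g\{\rho(s',u)-r\rho(s,u)\}$ vanishes unless $u$ is strictly on the chosen side. If $u$ is on this side at distance $d$ from $s$, it equals $\psi(d)\rho(s,u)$, where
$$\psi(d)=\min\Big\{1,\frac{e^{4d}-1}{e^{4L}-1}\Big\}.$$
So if $b$ is carried on this side by a single marker, at distance $d$, then
$$\{1-\theta+\theta\psi(d)\}P=F\eta. \tag{10}$$

### 8.2. Reduction to the sparse map

Let $\kappa=(1+\theta)/(1-\theta)$. For $v:\mathrm T^2\to(0,\infty)$, define on each side of $s$
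$$p_0=0,\qquad p_1=\frac{g\{v(s')-rv(s)\}_+}{1-\theta+\theta\psi(|x-s|)},\qquad p_i=g\{\kappa v(s')-rv(s)\}_+\quad(i\ge2).$$
On an empty side, all $p_i$ are zero. The identity
$$(1-\theta)\{\kappa v(s')-rv(s)\}=\{v(s')-rv(s)\}+\theta\{v(s')+rv(s)\} \tag{11}$$
shows that $p_0\le p_1\le p_2$.

**Lemma 8.1.** *For $m\ge2$, ghost-free weights of order $m$ exist if and only if some $v>0$ satisfies*
$$p_i^-+p_k^+<v(s)\qquad\text{for all }s\in \mathrm T^2\text{ and all }i+k\le m. \tag{12}$$

*Proof of necessity.* Let $w$ be ghost-free of order $m$, and let $v$ be its restriction to $\mathrm T^2$. Take $b$ supported on two consecutive sparse markers, with $\eta=v$ at both. Then $\eta=\Pi v$ between them, so (4) and (6) give
$$0<\Pi v\le w\quad\text{on }\mathrm T^1. \tag{13}$$

Now fix $s$ and indices $i,k\le2$ with $i+k\le m$. We may replace an index by 0 when the corresponding $p$ vanishes, and there is nothing to prove if both indices are 0. Build $S$ by taking on each side $\emptyset$, $\{x\}$ or $\{x,s'\}$, according as the index is 0, 1 or 2. Choose $b$ supported in $S\cup\{s\}$ with
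$$\eta(s)=v(s),\qquad \eta(x)=\Pi v(x)\ \text{ if }x\in S,\qquad \eta(s')=-v(s')\ \text{ if }s'\in S.$$

On a side with nonzero index, $\eta$ and $\Pi v$ solve $f''=4f$ between $s$ and $x$ with the same end values. Hence $F\eta=g\{v(s')-rv(s)\}$. By (9), (10) and (11), we get $P^-=p_i^-$ and $P^+=p_k^+$. So (8) gives
$$b_s=v(s)-p_i^--p_k^+ .$$
By (13), $|\eta|\le w$ on $S$. Then (4) gives $\eta(s)-c'\eta_S>0$, and $b_s>0$ by (6). This proves (12).

*Proof of sufficiency.* For small $\epsilon>0$, define on $[0,T]$
$$w=\Pi v+\epsilon(1-\Pi1).$$
Since $\Pi1\le1$, this function is positive. It equals $v$ on $\mathrm T^2$, and $w''-4w=-4\epsilon$ elsewhere.

Let $b\neq0$ have at most $m$ QTLs. Suppose that $|\eta|/w$ attains its maximum over $[0,T]$ at a point $t$ that is not a QTL. Multiplying $b$ by a constant, we may assume that $|\eta|\le w$ and $\eta(t)=w(t)$.

If $t\notin \mathrm T^2$, then $w-\eta$ has an interior minimum at $t$. But $(w-\eta)''(t)=w''(t)-4w(t)<0$, which is impossible.

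So $t=s\in \mathrm T^2$. On each nonempty side,
$$F\eta\le Fw=g\{v(s')-rv(s)\}+O(\epsilon),$$
with a constant that does not depend on $b$. If the side carries $i$ QTLs, then $P\le p_i+O(\epsilon)$. This is trivial for $i=0$. For $i=1$ it follows from (10), because $d\ge|x-s|$ and $\psi$ is nondecreasing. For $i\ge2$ it follows from (9), (11) and $\eta(s')\ge-v(s')$.

As $b_s=0$, (8) gives $v(s)\le p_i^-+p_k^++O(\epsilon)$ with $i+k\le m$. This contradicts (12) when $\epsilon$ is small. ∎

For fixed $v$, each $p_i$ is continuous and nondecreasing in $\theta$, and strictly increasing where it is positive. At $\theta=0$ and $v\equiv1$, we have $p_i\le r/(1+r)<1/2$. So (12) is solvable exactly on an interval $(0,\theta_m)$ with $\theta_m>0$. Clearly $\theta_m\le\theta_2$, and $\theta_m=\theta_4$ for $m\ge4$.

Suppose that some $w$ satisfies all the inequalities (4) of order $m$ in the weak sense. The proof of necessity then gives (12) in the weak sense. Hence (12) holds strictly at all smaller values of $\theta$, so $\theta\le\theta_m$. For $\theta>\theta_m$, one inequality (4) is therefore strictly reversed. Taking $\eta(u)=\operatorname{sign}(c_u)w(u)$ on $S$, as in Section 7, gives the strict ghost stated in the theorem.

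### 8.3. Two QTLs

The inequality $p_2<v(s)$ is equivalent to $\kappa r\,v(s')<v(s)$. Writing it at both ends of a sparse interval and multiplying, we obtain $\kappa r<1$. This means $\theta<(1-r)/(1+r)=\tanh L$.

Conversely, let $\theta<\tanh L_{\min}$ and $v\equiv1$. On each nonempty side, $p_2<1$ and
$$p_1\le\frac{g(1-r)}{1-\theta}=\frac{1-\tanh L}{2(1-\theta)}<\frac12 .$$
So (12) holds for $m=2$, which proves i).

### 8.4. Four QTLs or more

The matrix $Q$ is tridiagonal, with
$$(Qv)(s)=v(s)-\sum_{\text{sides}}g\{v(s')-rv(s)\}.$$
If $Qv>0$, then $v$ is a positive combination of the functions $\rho(\cdot,s_j)$. In that case $v(s')\ge rv(s)$, and the positive parts in $p_1$ and $p_2$ can be dropped. This applies to every solution of (12), by the case $i=k=1$. It also applies to every $v>0$ with $(Q-\theta|Q|)v>0$.

Without positive parts,
$$(1-\theta)\{v(s)-p_2^--p_2^+\}=\{(Q-\theta|Q|)v\}(s).$$
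For $m\ge4$, system (12) is therefore equivalent to $(Q-\theta|Q|)v>0$.

A symmetric matrix with nonpositive off-diagonal entries maps some positive vector to a positive vector if and only if it is positive definite [1, Chapter 6]. Finally, $Q-\theta|Q|$ is positive definite if and only if $\theta\lambda_{\max}(G|Q|)<1$. This proves ii).

### 8.5. Regular sparse maps

Write $v_j=v(s_j)$. The equation $(Q-\theta|Q|)v=0$ reads
$$\kappa(v_{j-1}+v_{j+1})=2\cosh(2L)\,v_j\quad(0<j<J),\qquad v_0=\kappa rv_1,\qquad v_J=\kappa rv_{J-1}.$$
The positive vector $v_j=\cos\{\omega(j-J/2)\}$ solves it when $\kappa=\cosh(2L)/\cos\omega$ and $\omega$ is as in iii). It is then a positive eigenvector of the positive matrix $G|Q|$, so its eigenvalue $1/\theta$ is the largest one. This gives the formula for $\theta_4$. The limit follows because $\omega\to0$ as $J\to\infty$.

For $m=3$ and $v\equiv1$, system (12) holds as soon as
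$$g\Big(\frac{1-r}{1-\theta}+\kappa-r\Big)<1. \tag{14}$$
The left side increases with $\theta$, and equals 1 at
$$\theta^*=\frac{(1-r)^2}{1+r}=\frac{2\tanh^2L}{1+\tanh L}.$$
Hence $\theta_3\ge\theta^*$.

Conversely, let $J\ge2$ and let $v$ solve (12) for $m=3$. Put $\chi=1/\{1-\theta+\theta\psi(h)\}$. Averaging the cases $(i,k)=(1,2)$ and $(2,1)$ gives, for $0<j<J$,
$$g\Big\{(\chi+\kappa)\frac{v_{j-1}+v_{j+1}}2-r(\chi+1)v_j\Big\}<v_j .$$
Multiply by $\sin(\pi j/J)$ and sum over $j$. The terms in $v_0$ and $v_J$ are positive, so
$$g\{(\chi+\kappa)\cos(\pi/J)-r(\chi+1)\}<1 .$$
As $J\to\infty$ and $h\to0$, the left side tends to that of (14). The inequality therefore fails eventually for each fixed $\theta>\theta^*$, and $\theta_3\to\theta^*$. ∎

## 9. Proof of Theorem 4.2

Write $w=w_{\rm st}=\sqrt{1-\theta\delta}$ on $[0,T]$. On a sparse interval of length $L$, let $y$ be the signed distance to the midpoint. Then
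$$w^2=a_0+a_1\cosh4y,\qquad a_0=1-\theta\coth2L,\qquad a_1=\theta/\sinh2L .$$
We have $a_0-a_1=1-\theta\coth L$ and $a_0+a_1=1-\theta\tanh L>0$. Differentiation gives
$$w^3(w''-4w)=4(a_1^2-a_0^2).$$
At a sparse marker, $w(s)=1$ and $\partial w(s)=-2\theta$, so $Fw=(1-\theta)/2$.

**i)** Necessity follows from Theorem 4.1. Let $\theta<\tanh L_{\min}$, so that $w''<4w$ off $\mathrm T^2$. As in Lemma 8.1, a maximum of $|\eta|/w$ outside the QTLs must lie at a sparse marker $s$. After normalization, $P^-+P^+=1$ and $F\eta\le(1-\theta)/2$.

A side with one QTL has $P<1/2$, by (10). On a side with two QTLs, (9) and $\eta(s')\ge-1$ give
$$P\le\frac12+\frac{\theta r}{(1-\theta)(1-r)}<1,$$
the last inequality being equivalent to $\theta<\tanh L$. With at most two QTLs, $P^-+P^+=1$ is therefore impossible.

**ii)** On $[s_{j-1},s_j]$, the function $\eta$ is proportional to $\cosh2y$. So $\eta^2/w^2$ is proportional to
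$$\frac{1+\cosh4y}{a_0+a_1\cosh4y},$$
which decreases strictly in $|y|$ because $a_1>a_0$. For $t$ outside the interval, let $s$ be the nearer endpoint. Then $\eta(t)=\eta(s)\rho(s,t)$, and $\rho(s,t)=C_{st}\le w(t)$ by the Cauchy–Schwarz inequality. So $|\eta(t)|/w(t)\le|\eta(s)|$, which proves ii).

**iii)** Let $s$ be an interior sparse marker. Since $\eta''=4\eta$ between $s$ and $x$, we have on each side, with $d=|x-s|$,
$$F\eta=\frac{\eta(x)-e^{-2d}\eta(s)}{2\sinh2d}. \tag{15}$$
Let $s'$ be the sparse neighbour on the right, and put $S=\{x^-,x^+,s'\}$. Take $b$ supported in $S\cup\{s\}$, with $\eta=w$ at $x^-,s,x^+$ and $\eta(s')=-1$. As $h\to0$, (15) gives $F^\pm\eta\to(1-\theta)/2$. By (8), (9) and (10),
$$b_s\longrightarrow-\frac{\theta r^+}{(1-\theta)(1-r^+)}<0 .$$
By (6), condition (4) fails for $S$ and $s$ when $h$ is small.

For constant weights, take $S=\{x^-,x^+\}$ and $\eta=1$ on $S\cup\{s\}$. Then $F^\pm\eta\to1/2$, so $b_s\to-\theta/(1-\theta)<0$, and (4) fails again. ∎

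## 10. Proof of Theorem 5.1

We have $\Pi C=R_2=\Pi C\Pi'$. Hence $\Pi U$ and $U-\Pi U$ are independent, with
$$\Pi U\sim\mathcal N(R_2b,R_2),\qquad U-\Pi U\sim\mathcal N\big((1-\theta)(R-R_2)b,\ (1-\theta)(R-R_2)\big). \tag{16}$$
It follows from (5) that
$$\mathrm E_bU^\vartheta=C_\vartheta b,\qquad \operatorname{corr}^2\big(U^\vartheta(t),U(t)\big)=\mathcal E_t\Big(\frac{1-\theta}{1-\vartheta}\Big). \tag{17}$$
Taking $\vartheta=0$ and simplifying gives iii).

**i)** The mean of $U^0$ is $Rb$. Extended to the real line, this function tends to zero at infinity and solves $f''=4f$ away from the QTLs. So $|Rb|$ attains its maximum only at QTLs. The proofs of Proposition 3.2 i) and ii) then apply with $R$ in place of $C$, since they only need the noise to have a fixed law.

**ii)** Let $S$ be the support of $b$. By the optimality conditions, $\operatorname{sign}\hat\beta(y)=\operatorname{sign}b$ if and only if $y$ belongs to
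$$H=\{R\beta+\lambda\zeta:\ \operatorname{sign}\beta=\operatorname{sign}b,\ \zeta_S=\operatorname{sign}b_S,\ \|\zeta\|_\infty\le1\}.$$
This set is convex. It has nonempty interior, because $(\beta_S,\zeta_{S^c})\mapsto R\beta+\lambda\zeta$ is an invertible affine map. Its complement contains the corresponding sets for the other sign patterns. So, with $\Phi$ the standard normal distribution function,
$$f(y)=\Phi^{-1}\{\mathrm P(U^0+y\in H)\}$$
is finite everywhere.

Ehrhard's inequality [5] states that, for a nondegenerate Gaussian measure $\nu$, convex sets $A,B$ of positive measure and $0<a<1$,
$$\Phi^{-1}\{\nu(aA+(1-a)B)\}\ge a\,\Phi^{-1}\{\nu(A)\}+(1-a)\,\Phi^{-1}\{\nu(B)\}.$$
Applied to translates of $H$, it shows that $f$ is concave. The next step is a variant of a known argument for sections of convex sets of Gaussian measure at least $1/2$; see [3].

By (2) and (16), $V$ has the law of $U^0+\Xi$, where $\Xi\sim\mathcal N(0,\theta R_2/(1-\theta))$ is independent of $U^0$. Let $\ell$ be a supergradient of $f$ at 0. Then
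$$\mathrm P(V\in H)=\mathrm E\,\Phi\{f(\Xi)\}\le \mathrm E\,\Phi\{f(0)+\ell'\Xi\}=\Phi\Big(\frac{f(0)}{\sqrt{1+\operatorname{Var}(\ell'\Xi)}}\Big).$$
If the left side exceeds $1/2$, then $f(0)>0$. The right side is then at most $\Phi\{f(0)\}=\mathrm P(U^0\in H)$.

Equality would force $\ell'\Xi=0$ and $f(\Xi)=f(0)$ almost surely. By continuity, $f$ would be constant on the range of $R_2$, which contains $\rho(\cdot,s_0)$. But $\hat\beta(y)=R^{-1}(y-\lambda\zeta)$ with $\|\zeta\|_\infty\le1$. So the coordinate $s_0$ of $\hat\beta(U^0+a\rho(\cdot,s_0))$ is $a+O_P(1)$. In at least one of the limits $a\to\pm\infty$, its sign is wrong with probability tending to one. Hence $f$ is not constant on that range, and the inequality is strict. ∎

## 11. Proof of Theorem 5.2

Let $s<t<s'$, where $s$ and $s'$ are the flanking sparse markers. Put $r=e^{-2L}$ and
$$k=\frac{1-\theta}{1-\tanh L}=\frac{(1-\theta)(1+r)}{2r}\le1 .$$
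Write $\Pi U(t)=\alpha_0U(s)+\alpha_1U(s')$ and $D=U(t)-\Pi U(t)$. The formulas of Section 2 give
$$\rho(s,t)=\alpha_0+r\alpha_1,\qquad\rho(t,s')=r\alpha_0+\alpha_1,\qquad\delta=\alpha_0\alpha_1(1-r^2)/r .$$

**Projection.** Let $W_*=c_0U(s)+c_1U(s')+c_2D$ be the projection of $W(t)$ on the span of $U(s),U(s'),U(t)$, for the covariance inner product. Changing the sign of $W(t)$ if necessary, we assume $c_2\geq0$.

By (1), $\mathrm E_bW(t)=\sum_u b_u\operatorname{Cov}(W(t),U(u))$. So for $b$ supported in $\{s,t,s'\}$,
$$\mathrm E_bW(t)=\mathrm E_bW_*=c_0\eta(s)+c_1\eta(s')+c_2(1-\theta)\delta\,b_t .$$
The projection preserves the covariance with $U(t)$ and does not increase the variance. It therefore suffices to bound the efficiency of $W_*$.

**Constraints.** For $b$ supported in $\{s,s'\}$, the pair $(\eta(s),\eta(s'))$ is arbitrary. Since $W$ is ghost-free, $|c_0|+|c_1|<1$.

Next take $b$ supported in $\{t,s'\}$, with $\eta(s)=1$ and $\eta(s')=-1$. This is possible because $\eta(s)-r\eta(s')=(1-r^2)\alpha_0b_t$, and it gives $(1-\theta)\delta b_t=2k\alpha_1$. As $s$ is not a QTL, we must have
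$$|c_0-c_1+2c_2k\alpha_1|>1 .$$
The expression inside the absolute value exceeds $-1$. It therefore exceeds 1, and hence exceeds $c_0+c_1$. So $c_1<c_2k\alpha_1$, and by symmetry $c_0<c_2k\alpha_0$. With $W^\circ=k\,\Pi U(t)+D$, this means that
$$W_*=c_2W^\circ-\nu_0U(s)-\nu_1U(s'),\qquad \nu_0,\nu_1>0. \tag{18}$$

Last, take a single QTL at $t$ with $b_t=1$, and let $M=\max\{\eta(s),\eta(s')\}$. Then $\mathrm E_bW_*>-M$ because $|c_0|+|c_1|<1$ and $c_2\ge0$. Also $|\mathrm E_bW_*|>M$ because $W$ is ghost-free. Thus $\operatorname{Cov}(W_*,U(t))>0$.

**The bound.** Write $U(t)=aW^\circ+Z$, with $Z$ uncorrelated with $W^\circ$. By (16),
$$a=\frac{k(1-\delta)+(1-\theta)\delta}{k^2(1-\delta)+(1-\theta)\delta},$$
so $ak\le1$. Hence $\operatorname{Cov}(Z,U(s))=(1-ak)\rho(s,t)\ge0$, and likewise at $s'$. By (18), $\operatorname{Cov}(W_*,Z)\le0$. Therefore
$$0<\operatorname{Cov}(W_*,U(t))\le\operatorname{Cov}(W_*,aW^\circ)\le\sqrt{\operatorname{Var}(W_*)\operatorname{Var}(aW^\circ)} .$$
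The efficiency of $W_*$ is thus at most $\operatorname{Var}(aW^\circ)/\operatorname{Var}U(t)=\mathcal E_t(k)$.

**Sharpness.** Suppose that all sparse intervals have length $L$, and let $0<\vartheta<\tanh L$. The scan $U^\vartheta/\sqrt{1-\vartheta\delta}$ equals $U$ on $\mathrm T^2$. By (17), its mean is that of the scan with standard weights in a design of share $\vartheta$. It is therefore ghost-free of order 2, by Theorem 4.2 i). By (17) again, its efficiency tends to $\mathcal E_t(k)$ at every marker as $\vartheta\uparrow\tanh L$. ∎
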